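\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\gen}{\mathrm{g}}
\DeclareMathOperator{\Var}{Var}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\title{Cutoff and Extremal Convergence Rates for a Distributed Ledger Model with Random Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distributed ledger of IOTA type is a random directed acyclic graph in which each new vertex selects two leaves, called tips, and is attached after a delay. We study the model of Feng and King, with batch arrivals and a given delay distribution on finitely many positive values, and determine how soon its stable state describes the ledger. As the inter-arrival time goes to zero, for any batch size, the chain that counts free tips, pending tips and unattached vertices has total variation cutoff with a bounded window at time $(1+o(1))\log\lambda/(2\rho)$. Here $\lambda$ is the arrival rate and $\rho$ solves an explicit equation. The lower bound holds for the ledger started from one vertex, and the upper bound for every start with $O(\lambda)$ tips. We then find the best and the worst delay distributions. For a given stable number of tips, a constant delay is the unique fastest one. If the longest delay is $h$ and the shortest is at least $h/R$, the infimum of $\rho$ is asymptotic to $(\log R)^2/(Rh)$ as $R\to\infty$. In particular, shortening about half of the delays can slow convergence by an arbitrarily large factor.
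\end{abstract}

\section{Introduction}
A distributed ledger stores its transactions on a directed acyclic graph (DAG). In the first version of IOTA \cite{Popov}, a new vertex selects two parents among the \emph{tips}, which are the vertices that have no attached child. It then performs a proof of work (POW), and it joins the graph only when this is finished. In the meantime its parents remain tips and may be selected again. The number of tips is the backlog of unverified transactions, and it is the quantity most often used to measure the performance of the ledger.

When the arrival rate $\lambda$ is large, the number of tips divided by $\lambda$ follows a deterministic fluid limit. King \cite{King} proved this for a constant POW duration $h$, and showed that the fluid limit converges exponentially fast to $2h$. The linearized equation for that case appears in \cite{FKS}. For random durations, the stable number of tips was computed by heuristic arguments in \cite{CFKS,PSD}. Feng and King \cite{FK} proved a fluid limit on bounded time intervals for durations with finitely many values. In their model $N$ vertices arrive every $\eps$ units of time, and their error bound vanishes when $\eps\to0$ and $\eps^3N\to\infty$. They propose both the fluid limit and its stable state as predictions for the random process, and they ask whether the rate of convergence to the stable state stays the same when the POW duration becomes random. For a related model with network delays, \cite{Muller} establishes convergence to a stationary distribution at each fixed arrival rate. We know of no earlier determination of the mixing time of such a ledger, even for a constant duration.

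In this paper we find the limits of both predictions. We identify a time $t_*\sim\log\lambda/(2\rho)$ with the following two properties. A large constant time before $t_*$, the number of tips alone distinguishes a ledger started from one vertex from a stationary ledger, with probability close to one. A large constant time after $t_*$, the variables of \cite{FK} are jointly close to stationary in total variation, from every start with $O(\lambda)$ tips. Thus the stationary description fails before $t_*$, and after $t_*$ no refinement of the fluid limit can gain anything from the initial condition. An abrupt transition of this kind is called \emph{cutoff}. We need no relation between $N$ and $\eps$.

The constant $\rho$ is also the convergence rate of the fluid limit, and we answer the question of \cite{FK} by two sharp bounds on it. Every nonconstant POW distribution converges strictly more slowly than the constant duration with the same stable number of tips. Moreover the loss is unbounded, and we compute the worst case asymptotically in terms of the ratio of the longest duration to the shortest.

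The closest work on cutoff is that of Barbour, Brightwell and Luczak \cite{BBL1,BBL2}; see also \cite{BJ} for diffusions with small noise. In \cite{BBL2} they show that density dependent chains on $\mathbb Z^d$, with $d$ fixed, have cutoff when the fluid limit comes within the scale of the fluctuations of an attracting fixed point. We follow their plan of first bringing two copies close together and then smoothing out the difference. Their theorem does not apply here, because the state has of order $1/\eps$ coordinates. When $N$ is bounded, most of these coordinates are of order one and obey no law of large numbers.

Section \ref{s:model} sets up the model and Section \ref{s:results} states the results. Section \ref{s:idea} explains the method. The two theorems are proved in Sections \ref{s:proof} and \ref{s:extremal}, and the supporting statements in Section \ref{s:lemmas}.

\section{Model set up}\label{s:model}
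We use the DAG model of \cite{FK}. None of the theorems of that paper is needed in our proofs.

\subsection{Notations}
At each time $t_n=n\eps$, which we also call step $n$, a batch of $N\geq1$ vertices arrives. The arrival rate is $\lambda=N/\eps\geq1/\eps$. Independently, each arrival has \emph{Type} $i$ with probability $p_i>0$, and then its POW lasts for time $h_i$, where $0<h_1<\dots<h_M$. Put
\[
G(a)=\sum_{i:\,h_i\leq a}p_i,\qquad d_i=\lceil h_i/\eps\rceil+1,\qquad G_u=\sum_{i:\,d_i\leq u}p_i=G(t_{u-1}).
\]
In \cite{FK} each $h_i$ is a multiple of $\eps$, and the rounding has no effect.

The distribution $G$ is fixed, as is a number $K$ that bounds the initial condition. Positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $G$ and $K$ and may change from line to line. We always assume $\eps\leq\eps_0$, where $\eps_0$ is a sufficiently small constant. Total variation distance is denoted by $\|\cdot\|$.

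\subsection{Preliminaries}
Let $L_n$ be the number of tips at step $n$. Each arrival at step $n$ makes two independent uniform selections from these tips. If it has Type $i$, it becomes a tip at step $n+d_i$, and from that step on the vertices it selected are not tips. Until then we call it \emph{waiting}. If there are no tips, an arrival selects nothing but still becomes a tip at step $n+d_i$.

A tip is \emph{free} if it has not been selected and \emph{pending} otherwise. The \emph{mark} of a pending tip is the lexicographically smallest pair $(m+d_i,i)$ such that a Type $i$ arrival selected it at step $m$. The first entry of the mark is its \emph{deadline}. A free tip has mark and deadline $\infty$. In the terminology of \cite{FK}, a tip with mark $(n+1+j,i)$ at step $n$ is a Type $i$ pending tip with residual lifetime $j\eps$.

Write $F(t_n)$ for the number of free tips, $W_i(t_n,u)$ for the number of Type $i$ pending tips with residual lifetime $u$, and $N_i(t_m)$ for the number of Type $i$ arrivals at step $m$. The \emph{state} of the ledger is
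\[
Z_n=\Big(F(t_n),\ \big(W_i(t_n,j\eps)\big)_{i\leq M,\ 0\leq j\leq d_i-2},\ \big(N_i(t_m)\big)_{i\leq M,\ n-d_i<m<n}\Big).
\]
This is a Markov chain on the arrays of nonnegative integers that have at most $N$ waiting vertices from each step. We denote its transition kernel by $P$, and we let $\sigma_m$ be the $\sigma$-algebra generated by the initial state and the arrivals before step $m$.

\subsection{Update rule of the Model}
For $m\leq n$, let $X_m^n$ be the number of tips at step $m$ whose deadline exceeds $n$. Then $X_m^m=L_m$ and $X_m^{m+d_M}=F(t_m)$. Let $B_m$ be the number of vertices that become tips at step $m$. For $m\geq d_M$ we have $B_m=\sum_iN_i(t_{m-d_i})$, which has mean $N$.

A tip counted in $X_m^n$ is still counted in $X_{m+1}^n$ unless an arrival with $d_i\leq n-m$ selects it at step $m$. Hence, for $m<n$,
\begin{equation}\label{e:update}
X_{m+1}^n=Q_{n-m}(L_m)X_m^n+B_{m+1}+Y_m^n,\qquad Q_u(L)=\Big(1-G_u\Big(\frac2L-\frac1{L^2}\Big)\Big)^N,
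\end{equation}
where $\E[Y_m^n\mid\sigma_m]=0$ and $Q_u(0):=1$. Revealing the arrivals one at a time expresses $Y_m^n$ as a sum of $N$ martingale differences, each bounded by $2$.

\subsection{The Stable State and the Rate}
For $y>0$ let
\[
S(a,y)=\exp\Big(-\frac2y\int_0^aG(u)\,du\Big),\qquad \phi(y)=\int_0^\infty S(a,y)\,da.
\]
If there were always $\lambda y$ tips, $S(a,y)$ would be the limiting probability that a tip reaches age $a$. The \emph{stable state} $l$ is the solution of $\phi(l)=l$. This is the equation of \cite{CFKS,PSD}, and for $M=2$ it is the one in \cite[Proposition 3.2]{FK}. We define the \emph{rate} $\rho$ by
\begin{equation}\label{e:rho}
\int_0^\infty e^{\rho u}k(u)\,du=1,\qquad k(u)=\frac{2G(u)}{l^2}\int_u^\infty S(a,l)\,da.
\end{equation}

Since $\eps\log\lambda$ need not be small, we also require the discrete versions of these constants. Put
\[
q_u(y)=e^{-2\eps G_u/y},\qquad S_a(y)=\prod_{u=1}^aq_u(y),\qquad \phi_\eps(y)=\eps\sum_{a\geq0}S_a(y).
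\]
Let $l_\eps$ solve $\phi_\eps(l_\eps)=l_\eps$, and abbreviate $q_u=q_u(l_\eps)$ and $S_a=S_a(l_\eps)$. Define $x_u$, $k_u$ and $\rho_\eps$ by
\begin{equation}\label{e:discrete}
x_u=\frac{\eps}{S_u}\sum_{a\geq u}S_a,\qquad k_u=\frac{2\eps G_u}{l_\eps^2}S_ux_u,\qquad \sum_{u\geq1}e^{\rho_\eps t_u}k_u=1.
\end{equation}
The number $x_u$ will be the stable value of $X_m^{m+u}/\lambda$. Directly from the definitions,
\begin{equation}\label{e:identities}
x_0=l_\eps,\qquad x_{u-1}=q_ux_u+\eps,\qquad k_u=S_{u-1}\,q_u'(l_\eps)\,x_u,\qquad k_u=0\ \text{ for }u<d_1.
\end{equation}

\begin{prop}\label{p:constants}
The numbers $l,l_\eps,\rho,\rho_\eps$ exist and are unique. They satisfy $0<\rho<2/l$, $l_\eps=l+O(\eps)$ and $\rho_\eps=\rho+O(\eps)$. For all $y>0$,
\begin{equation}\label{e:phi}
h_1+\frac y2\leq\phi_\eps(y)\leq h_M+2\eps+\frac y2,\qquad 0\leq y\phi_\eps'(y)\leq\phi_\eps(y)-h_1.
\end{equation}
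Moreover $h_1\leq x_u\leq l_\eps$, $S_u\leq Ce^{-2t_u/l_\eps}$ and $\sum_uk_u\leq1-h_1/l_\eps$.
\end{prop}

\subsection{Initial Conditions}\label{s:initial}
\begin{defn}
An initial distribution is \emph{admissible} if $\E e^{L_0}\leq e^{K\lambda}$.
\end{defn}
Every deterministic state with at most $K\lambda$ tips is admissible, however its marks and waiting vertices are arranged.

\begin{prop}\label{p:stationary}
For an admissible initial distribution, $\E e^{L_n}\leq e^{C\lambda}$ for all $n$. The chain has a unique stationary distribution $\pi$, and $\pi$ is admissible if $K$ exceeds a constant depending only on $G$.
\end{prop}

We enlarge $K$ so that $\pi$ is admissible. The \emph{genesis state} $\gen$ has one free tip and nothing else, and the \emph{empty state} has nothing at all. When run with the same arrivals, these two ledgers differ only by the original tip until the first POW is finished. From then on their states coincide.

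\section{Main Results}\label{s:results}
Let $\tv_z(t_n)=\|P^n(z,\cdot)-\pi\|$ and
\[
t_*=\frac{\log\lambda}{2\rho_\eps}.
\]

\begin{thm}\label{t:cutoff}
Fix $G$ and $K$. There are $c,C,\eps_0>0$ such that the following hold for all $\eps\leq\eps_0$ and all $N\geq1$.
\begin{enumerate}
\item[(a)] If $t_n\leq\frac32t_*$, then
\[
\tv_\gen(t_n)\geq1-Ce^{-\rho_\eps(t_*-t_n)}-C\lambda^{-1/9}
\quad\text{and}\quad
\tv_\gen(t_n)\geq c\min\{1,e^{-\rho_\eps(t_n-t_*)}\}.
\]
Both bounds already hold for the distribution of $L_n$ alone.
\item[(b)] For every state $z$ with at most $K\lambda$ tips and every $n$,
\[
\tv_z(t_n)\leq Ce^{-\rho_\eps(t_n-t_*)}+C\lambda^{-1/4}.
\]
\end{enumerate}
\end{thm}

Together, the two parts determine $\tv_\gen(t_n)$ up to a constant factor for all $t_n\leq\frac32t_*$. They also give the mixing time, and their proof gives the convergence rate of the fluid limit.

\begin{cor}\label{c:mixing}
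(a) Fix $\delta\in(0,1)$. As $\eps\to0$, uniformly in $N$,
\[
\min\{t_n:\tv_\gen(t_n)\leq\delta\}=t_*+O_\delta(1)=(1+o(1))\frac{\log\lambda}{2\rho}.
\]
The same holds for the worst initial state with at most $K\lambda$ tips.

(b) If $t_n\leq t_*$ and $z$ has at most $K\lambda$ tips, then
\[
\Big|\frac{\E_zL_n}{\lambda}-l_\eps\Big|\leq Ce^{-\rho_\eps t_n},\qquad
l_\eps-\frac{\E_\gen L_n}{\lambda}\geq ce^{-\rho_\eps t_n}-C\lambda^{-1/2}.
\]
\end{cor}

At a fixed time, $L_n/\lambda$ is bounded. So by (b), any limit in probability $l(t)$ of $L_{\lfloor t/\eps\rfloor}/\lambda$ from such states satisfies $|l(t)-l|\leq Ce^{-\rho t}$, and from the genesis state the exponent cannot be improved. The next theorem shows how large and how small this exponent can be. Let $\omega=0.3149\ldots$ be the real solution of $e^\omega=2(1-\omega)$.

\begin{thm}\label{t:extremal}
(a) Every POW distribution with finitely many positive values satisfies $\rho\,l\leq2\omega$, with equality if and only if $M=1$.

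(b) As $R\to\infty$,
\[
\inf\big\{\rho\,h_M:\ h_M/h_1\leq R\big\}=(1+o(1))\frac{(\log R)^2}{R},
\]
where the infimum is over all $M$, all durations and all probabilities. It is attained asymptotically by distributions with $M=2$, $h_2=Rh_1$, $p_1\to1/2$ and $l\sim h_2/\log R$.
\end{thm}

For a constant duration $h$ we have $l=2h$ and $\rho=\omega/h$, in agreement with the characteristic equation $1+hz=\frac12e^{-zh}$ of \cite{FKS}. The mixing time is then about $1.59\,h\log\lambda$. By part (a), the mixing time of every POW distribution is at least $(1-o(1))\,l\log\lambda/(4\omega)$.

\subsection{Discussion}
Start from the constant duration $h$, and make about half of the POWs $R$ times shorter, as in Theorem \ref{t:extremal}(b). The stable number of tips falls by a factor asymptotic to $2\log R$, but the mixing time grows by a factor asymptotic to $\omega R/(\log R)^2$. Here we first let $\eps\to0$ and then $R\to\infty$. Informally, the fast vertices make one selection for each new tip, so they remove tips at almost the rate at which tips are created, whatever the backlog. The only restoring forces are the rare collisions between fast vertices and the rare occasions when a slow vertex removes a tip. A change of regime in the stable state, as the proportion of slow vertices varies, was observed in \cite{PSD}.

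Theorem \ref{t:cutoff} concerns the state $Z_n$, and hence also the whole trajectory $(Z_m)_{m\geq n}$. It does not concern the DAG itself, which keeps a permanent record of its beginning. Its constants are not uniform in $G$. We have not identified the limiting shape of $\tv_\gen$ inside the window, and we have not treated unbounded durations.

\section{Idea of Proof}\label{s:idea}
The stationary number of tips fluctuates by $O(\sqrt\lambda)$. We therefore need to follow the difference between two ledgers until it is smaller than $\sqrt\lambda$, which is below the accuracy of a fluid approximation of either one.

The first step is a coupling in which the tips of one ledger are always a subset of the tips of the other. The difference $D_n$ of the numbers of tips is then nonnegative, and it satisfies an approximate renewal equation
\[
D_n\approx\sum_uk_uD_{n-u}.
\]
Because every term is nonnegative, a rough fluid approximation causes only summable \emph{relative} errors in the coefficients. The variance of the noise is proportional to the difference itself. This shows that $D_n$ has order $\lambda e^{-\rho_\eps t_n}$, and the lower bound follows.

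Near time $t_*$ the coupled ledgers still differ in about $\sqrt\lambda$ tips, so the upper bound requires a second step. A selection of a tip whose deadline is very close changes nothing, and such tips form a positive fraction of all tips. When one ledger selects a surplus tip, we let the other make a selection of this kind, so that the surplus causes no new differences. We also let the surplus free tips be selected slightly more often than the others. This removes $r$ surplus tips in bounded time, at a cost in relative entropy of order $r^2/\lambda+\lambda^{-1/2}$. Completing a coupling by a change of measure is a known technique for stochastic delay equations; see \cite{ERS}.

\section{Proof of Theorem \ref{t:cutoff}}\label{s:proof}
Put $T=(\log\lambda)^2$, $n_T=\lfloor T/\eps\rfloor$ and $\eta=\lambda^{-2/5}$. We call a number \emph{negligible} if it is at most $C\exp(-\lambda^c)$, and an event negligible if its probability is. A negligible number remains negligible after multiplication by $e^{CT}$, and in particular by a power of $\lambda$ or of $n_T\leq\lambda T$. By Proposition \ref{p:stationary} and the Cauchy--Schwarz inequality, a negligible event contributes a negligible amount to $\E L_n$. The lemmas of this section are proved in Section \ref{s:lemmas}.

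\subsection{Concentration near the stable state}
\begin{lem}\label{l:conc}
For an admissible initial distribution, outside a negligible event,
\begin{equation}\label{e:conc}
|X_m^n/\lambda-x_{n-m}|\leq e_m:=C(e^{-ct_m}+\eta)\qquad\text{for all }2d_M\leq m\leq n\leq n_T.
\end{equation}
\end{lem}

Fix $m_0\geq2d_M$ with $t_{m_0}\leq C$ such that $e_m\leq h_1/4$ for $m\geq m_0$. A tip is \emph{idle} at step $m$ if its deadline is less than $m+d_1$. Selecting an idle tip does not change its mark. A state is \emph{regular} if it has at least $\lambda h_1/2$ free tips, at least $\lambda h_1/2$ idle tips, and at most $3\lambda h_M$ tips in total.

The number of idle tips is $X_m^m-X_m^{m+d_1-1}$, and $x_0-x_{d_1-1}=(d_1-1)\eps\geq h_1$. Also $x_{d_M}\geq h_1$ and $l_\eps\leq2h_M+4\eps$. Therefore \eqref{e:conc} implies that
\begin{equation}\label{e:regular}
Z_m\text{ is regular for all }m_0\leq m\leq n_T-d_M.
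\end{equation}

\begin{lem}\label{l:fluct}
$\E_\pi|L_0-\lambda l_\eps|\leq C\sqrt\lambda$.
\end{lem}

\subsection{Difference between two ledgers}
We couple a \emph{lower} ledger, started from the empty state, with an \emph{upper} ledger, started from an admissible distribution. Primes refer to the upper ledger, and $\sigma_m$ now records both. The two ledgers receive the same arrivals with the same Types. For each selection, the upper ledger chooses one of its tips uniformly. If this vertex is also a lower tip, the lower ledger chooses it as well. Otherwise the lower ledger makes an independent uniform choice among its own tips, if it has any, and we call the selection \emph{redirected}.

We claim that every lower tip is an upper tip, and that its lower mark is at most its upper mark. Indeed, a lower tip $v$ entered both ledgers at the same step and has been a lower tip ever since. So every upper selection of $v$ has also been a lower selection of $v$, which proves the claim. It follows that the lower selections are independent and uniform, so both ledgers have the correct distribution.

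Call an upper tip \emph{mismatched} if it is not a lower tip or if its two marks differ. Let $\Gamma_m$ be the number of mismatched tips at step $m$, and put
\[
\Delta_m^n=(X_m^n)'-X_m^n,\qquad D_m=\Delta_m^m=L_m'-L_m.
\]
By the claim, $0\leq\Delta_m^n\leq\Gamma_m$.

\begin{lem}\label{l:var}
If $d_M\leq m<n$ and $L_m\geq\lambda h_1/2$, then $\Var(\Delta_{m+1}^n\mid\sigma_m)\leq C\eps\Gamma_m$.
\end{lem}

\begin{lem}\label{l:decay}
For $n\leq n_T$ we have $\E\Gamma_n\leq C\lambda e^{-\rho_\eps t_n}$. If the upper ledger is stationary and $t_n\leq\frac32t_*$, then
\[
\P\big(D_n<c\lambda e^{-\rho_\eps t_n}\big)\leq C\lambda^{-1/9}.
\]
\end{lem}

\subsection{Removing a small difference}
\begin{lem}\label{l:smooth}
Let $n_1=\lceil1/\eps\rceil+d_M$, and let the state $\bar z$ be obtained from the state $z$ by deleting $r$ tips. Then
\[
\|P^{n_1}(z,\cdot)-P^{n_1}(\bar z,\cdot)\|\leq C\big(r\lambda^{-1/2}+\lambda^{-1/4}\big)+\P_z(Z_j\text{ is not regular for some }j<n_1).
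\]
\end{lem}

\subsection{Combining the estimates}
\begin{proof}[Proof of Theorem \ref{t:cutoff}(a)]
Take the upper ledger to be stationary, and let $L_n^\gen$ be the number of tips of the genesis ledger. By Section \ref{s:initial} we can arrange that $L_n^\gen\leq L_n'-D_n+1$. Since $\lambda e^{-\rho_\eps t_n}\geq\lambda^{1/4}$, Lemma \ref{l:decay} shows that with probability at least $1-C\lambda^{-1/9}$,
\begin{equation}\label{e:gap}
L_n^\gen\leq L_n'-s\sqrt\lambda,\qquad\text{where }s=ce^{-\rho_\eps(t_n-t_*)}.
\end{equation}
By Lemma \ref{l:fluct}, $\P(|L_n'-\lambda l_\eps|\geq s\sqrt\lambda/2)\leq C/s$. So the event that there are at most $\lambda l_\eps-s\sqrt\lambda/2$ tips has probability at most $C/s$ for the stationary ledger, and at least $1-C/s-C\lambda^{-1/9}$ for the genesis ledger. This is the first bound.

For the second, choose a constant $A$ with $\P(|L_n'-\lambda l_\eps|>A\sqrt\lambda/2)\leq1/4$. Let $f(L)$ be $(L-\lambda l_\eps)/(A\sqrt\lambda)$ truncated to $[-1,1]$. The difference $f(L_n')-f(L_n^\gen)$ is always at least $-1/(A\sqrt\lambda)$. By \eqref{e:gap}, it is at least $\min\{1/2,s/A\}$ with probability at least $1/2$. As $s\geq c\lambda^{-1/4}$, its mean is at least $c\min\{1,s\}$. This mean is at most twice the total variation distance between the distributions of $L_n'$ and $L_n^\gen$.
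\end{proof}

\begin{proof}[Proof of Theorem \ref{t:cutoff}(b)]
Let $m_0\leq n\leq n_T/2$. At step $n$ the coupled ledgers have the same waiting vertices. Deleting the mismatched tips from either one gives the same state, and at most $\Gamma_n$ tips are deleted from each. We apply Lemma \ref{l:smooth} to $Z_n$ and to $Z_n'$ and take expectations. By \eqref{e:regular} and Lemma \ref{l:decay}, the distance between the distributions of $Z_{n+n_1}$ and $Z_{n+n_1}'$ is at most
\[
C\big(\lambda^{-1/2}\,\E\Gamma_n+\lambda^{-1/4}\big)\leq C\big(\sqrt\lambda\,e^{-\rho_\eps t_{n+n_1}}+\lambda^{-1/4}\big).
\]
We use this once with the upper ledger started from $z$ and once with it started from $\pi$. The triangle inequality gives (b) at step $n+n_1$. At earlier steps (b) is trivial for large $C$. At later steps it follows because $\tv_z$ is nonincreasing and $\sqrt\lambda\,e^{-\rho_\eps T/2}\leq C\lambda^{-1/4}$.
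\end{proof}

\begin{proof}[Proof of Corollary \ref{c:mixing}]
Part (a) follows from Theorem \ref{t:cutoff} and $\rho_\eps=\rho+O(\eps)$. By Lemma \ref{l:decay}, both $\E_zL_n$ and $\E_\pi L_n$ are within $C\lambda e^{-\rho_\eps t_n}$ of the mean for the empty start. By Lemma \ref{l:fluct}, $|\E_\pi L_n-\lambda l_\eps|\leq C\sqrt\lambda$, and $\sqrt\lambda\leq\lambda e^{-\rho_\eps t_n}$ for $t_n\leq t_*$. This gives the first inequality of (b). The second follows from $\E_\gen L_n\leq\E_\pi L_n-\E D_n+1$ and the lower bound in Lemma \ref{l:decay}.
\end{proof}

\section{Proof of Theorem \ref{t:extremal}}\label{s:extremal}
In this section $G$ varies, and all implied constants are absolute. Multiplying the durations by a constant multiplies $l$ and $1/\rho$ by that constant, so we may assume $l=1$.

The function $\Lambda(u)=2\int_0^uG$ is convex and piecewise linear. It vanishes on $[0,h_1]$ and has slope $2$ after $h_M$. Its inverse $\psi:[0,\infty)\to[h_1,\infty)$ therefore has the form
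\begin{equation}\label{e:psi}
\psi(y)=h_1+\frac y2+\int\min\{y,v\}\,\nu(dv).
\end{equation}
Here $\nu$ is a positive measure with finitely many atoms, all in $(0,\Lambda(h_M)]$, and $\nu=0$ exactly when $M=1$.

Let $U$ be exponential with mean one. Then $S(\cdot,1)=e^{-\Lambda}$ is the survival function of $\psi(U)$. So the equation $\phi(1)=1$ says that $\E\psi(U)=1$, or equivalently
\begin{equation}\label{e:mass}
h_1+\int(1-e^{-v})\,\nu(dv)=\frac12.
\end{equation}
Substituting $u=\psi(y)$ in \eqref{e:rho} gives
\begin{equation}\label{e:char}
\E\big[e^{\rho\psi(U)}\mu(U)\big]=1,\qquad
\mu(y):=e^y\int_{\psi(y)}^\infty e^{-\Lambda(a)}da=\frac12+\int(1-e^{y-v})^+\,\nu(dv).
\end{equation}
By \eqref{e:mass}, we have $\frac12\leq\mu\leq1$ and $\E\mu(U)=1-\gamma$, where
\[
\gamma=h_1+\int ve^{-v}\,\nu(dv).
\]
Hence \eqref{e:char} can also be written as
\begin{equation}\label{e:gamma}
\gamma=\E\big[(e^{\rho\psi(U)}-1)\mu(U)\big].
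\end{equation}

\subsection{The fastest distribution}
The function $\psi(y)-y/2$ is nondecreasing, and $\E[\psi(U)-U/2]=1/2$. We use in turn $\mu\geq1/2$, the positive correlation of nondecreasing functions of $U$, and Jensen's inequality. Since $\rho<2$, this gives
\[
1\geq\tfrac12\,\E e^{\rho\psi(U)}\geq\tfrac12\,\E e^{\rho U/2}\,\E e^{\rho(\psi(U)-U/2)}\geq\frac{e^{\rho/2}}{2-\rho}.
\]
Thus $\rho\leq2\omega$. If $\nu=0$, all three inequalities are equalities. If $\nu\neq0$, then $\mu>1/2$ near $0$ and the first is strict. This proves part (a).

\subsection{A lower bound for every distribution}
We first show that
\begin{equation}\label{e:rholower}
\rho\geq\frac{\gamma}{1+\gamma}.
\end{equation}
We may assume $\rho<1$. The argument is the usual comparison of a lifetime with increasing failure rate to an exponential one \cite{BP}. The concave function $\psi(y)-y$ is positive at $0$ and tends to $-\infty$, so it changes sign at a single point $y_0$. Since $\psi$ is increasing and $\psi(y_0)=y_0$,
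\[
e^{\rho y}-e^{\rho\psi(y)}\geq\rho e^{\rho\psi(y)}(y-\psi(y))\geq\rho e^{\rho y_0}(y-\psi(y))\qquad\text{for all }y\geq0.
\]
Taking $y=U$ gives $\E e^{\rho\psi(U)}\leq1/(1-\rho)$. Now \eqref{e:gamma} and $\mu\leq1$ give $\gamma\leq\rho/(1-\rho)$, which is \eqref{e:rholower}.

Let $h_M/h_1\leq R$. For the lower bound in part (b) we may suppose that $\rho h_M\leq(\log R)^2/R$. Since $1=\phi(1)\leq h_M+1/2$, we have $h_M\geq1/2$. Hence $\gamma=O((\log R)^2/R)$ by \eqref{e:rholower}. Put $y_1=\log R-3\log\log R$. Then
\[
h_1+\int_{(0,y_1]}(1-e^{-v})\,\nu(dv)\leq e^{y_1}\gamma=O(1/\log R).
\]
By \eqref{e:mass}, $\nu((y_1,\infty))\geq\frac12-o(1)$. In particular $\Lambda(h_M)>y_1$, and \eqref{e:psi} gives
\[
h_M\geq\psi(y_1)\geq(1-o(1))\log R.
\]
Finally $\gamma\geq h_1\geq h_M/R$, so \eqref{e:rholower} yields
\[
\rho h_M\geq(1-o(1))\frac{h_M^2}{R}\geq(1-o(1))\frac{(\log R)^2}{R}.
\]

\subsection{The slow example}
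Let $v=\log R+\log\log R$, and let $h_1$ and $w$ solve the linear equations
\[
h_1+w(1-e^{-v})=\tfrac12,\qquad h_1+v(\tfrac12+w)=Rh_1.
\]
Then $h_1\sim(\log R)/R$ and $w\to1/2$. Take $M=2$, $h_2=Rh_1$ and $p_1=1/(1+2w)$. For this distribution, the inverse of $2\int_0^uG$ is \eqref{e:psi} with $\nu$ a single atom of mass $w$ at $v$. Equation \eqref{e:mass} holds, so indeed $l=1$. We have $p_1\to1/2$, $h_2\sim\log R$, and
\[
\gamma=h_1+wve^{-v}\sim\frac{\log R}{R}.
\]
As $R\to\infty$, $\psi(y)\to y$ and $\mu(y)\to1$ for each $y$. By \eqref{e:gamma} and Fatou's lemma,
\[
\gamma\geq\rho\,\E[\psi(U)\mu(U)]\geq(1-o(1))\rho.
\]
Therefore $\rho h_2\leq(1+o(1))(\log R)^2/R$, which completes the proof. \qed

\section{Proof of lemmas}\label{s:lemmas}
The standard inequalities used below (Azuma--Hoeffding, bounded differences, Efron--Stein and Pinsker) are discussed in \cite{BLM}.

\begin{proof}[\textbf{Proof of Proposition \ref{p:constants}}]
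The numbers $q_u(y)$ are nonincreasing in $u$. They equal $1$ for $u<d_1$ and $e^{-2\eps/y}$ for $u\geq d_M$. Also $y/2\leq\eps/(1-e^{-2\eps/y})\leq y/2+\eps$. These facts give the first half of \eqref{e:phi}.

Let $\Lambda_a=-\log S_a(y)$, so that $y\phi_\eps'(y)=\eps\sum_aS_a(y)\Lambda_a$. For $a\geq d_1$,
\[
\Lambda_a\leq(a-d_1+1)(\Lambda_a-\Lambda_{a-1}),\qquad S_a(y)(\Lambda_a-\Lambda_{a-1})\leq S_{a-1}(y)-S_a(y).
\]
Summation by parts gives $y\phi_\eps'(y)\leq\eps\sum_{a\geq d_1-1}S_a(y)\leq\phi_\eps(y)-h_1$, which is the second half.

It follows that $(\phi_\eps(y)/y)'\leq-h_1/y^2$. So $l_\eps$ exists, is unique, and lies in $[2h_1,2h_M+4\eps]$. The facts about $q_u$ now give $h_1\leq l_\eps/2\leq x_u\leq x_0$ and the bound on $S_u$. Interchanging sums gives $\sum_uk_u=\phi_\eps'(l_\eps)\leq1-h_1/l_\eps$. For $u\geq d_M$, $k_u$ is a constant multiple of $e^{-2t_u/l_\eps}$. Hence $\sum_ue^{rt_u}k_u$ increases continuously from a value below $1$ to infinity on $0\leq r<2/l_\eps$, and $\rho_\eps$ exists and is unique.

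Since $G$ is monotone, $|\eps\sum_{u=1}^aG_u-\int_0^{t_a}G|\leq\eps$. Thus $S_a(y)=(1+O(\eps))S(t,y)$ for $|t-t_a|\leq\eps$, and $\phi_\eps=\phi+O(\eps)$, uniformly for $y$ in compact subsets of $(0,\infty)$. With the bound on $(\phi_\eps(y)/y)'$, this shows that $l$ exists, is unique, and equals $l_\eps+O(\eps)$. The same comparison gives
\[
\sum_ue^{rt_u}k_u=\int_0^\infty e^{ru}k(u)\,du+O(\eps),
\]
uniformly for $r$ in compact subsets of $[0,2/l)$. The integral is at most $1-h_1/l$ at $r=0$, has positive derivative, and diverges as $r\uparrow2/l$. So $\rho\in(0,2/l)$ is unique and $\rho_\eps=\rho+O(\eps)$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{p:stationary}}]
There are always at most $Nd_M$ waiting vertices, and from step $d_M$ on there are at most $2Nd_M$ pending tips. Let $V_n$ be the number of free tips plus the number of waiting vertices. Then $V_{n+1}=V_n+N-A_n$, where $A_n$ is the number of distinct free tips selected at step $n$. If $n\geq d_M$ and $F(t_n)\geq K_0\lambda$, with $K_0$ large depending only on $G$, then
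\[
\E[A_n\mid\sigma_n]=F(t_n)\big(1-(1-1/L_n)^{2N}\big)\geq\frac{2NF(t_n)}{L_n}\Big(1-\frac N{L_n}\Big)\geq\frac{3N}2.
\]
Changing one of the $2N$ selections changes $A_n$ by at most one. The bounded differences estimate therefore gives $\E[e^{V_{n+1}-V_n}\mid\sigma_n]\leq e^{-N/2+N/4}\leq e^{-1/4}$. If instead $F(t_n)<K_0\lambda$, then $V_{n+1}\leq K_1\lambda$, with $K_1$ depending only on $G$. Hence
\[
\E e^{V_n}\leq e^{-(n-d_M)/4}\,\E e^{V_{d_M}}+5e^{K_1\lambda}\qquad(n\geq d_M).
\]
Up to step $d_M$, both $V_n$ and $L_n$ are at most $L_0+2Nd_M$. This proves the moment bound. Only finitely many states have a given number of tips, so the distributions of $Z_n$ are tight. A limit point of their Ces\`aro averages is stationary, and it satisfies $\E e^{L_0}\leq5e^{K_1\lambda+2Nd_M}$ by Fatou's lemma.

For uniqueness it suffices to find a state that can be reached from every state. Let all arrivals have Type 1. Whenever a step begins with free tips, let all its selections fall on those tips and cover as many as possible. After $d_M$ steps we have $F(t_{n+1})=(F(t_n)-2N)^++N$, so eventually $F(t_n)=N$ at every step. After $d_M$ further steps, the state does not depend on the starting point.
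\end{proof}

In the remaining proofs we write $l$ and $\rho$ for $l_\eps$ and $\rho_\eps$. By Proposition \ref{p:constants}, both $\rho$ and $2/l-\rho$ are bounded below by a positive constant.

\begin{proof}[\textbf{Proof of Lemma \ref{l:conc}}]
There are at most $\lambda T$ arrivals before step $n_T$. By the Azuma--Hoeffding inequality, the sum of $Y_m^n$ over an interval of values of $m$ exceeds $\lambda\eta$ in absolute value with probability at most $2\exp(-\lambda^{1/5}/(8T))$. The same holds for the sum of $B_m-N$ over an interval in $[d_M,n_T]$, since this is a centered sum of independent indicators, one for each arrival. We discard these events for all intervals and all $n\leq n_T$. By Proposition \ref{p:stationary}, we may also assume that $L_m\leq C\lambda$ for all $m\leq n_T$. The discarded event is negligible, and the rest of the proof is deterministic.

A vertex remains a tip for at least $d_1$ steps. So $L_m\geq Nd_1-\lambda\eta\geq\lambda h_1/2$ for $m\geq2d_M$. Put $y_m=L_m/\lambda$ for $2d_M\leq m\leq n_T$, and $y_m=l$ for all integers $m<2d_M$. There is a constant $\beta$ such that every $y_m$ lies in $J=[le^{-\beta},le^\beta]$. For $y\in J$,
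\begin{equation}\label{e:Qq}
\log Q_u(\lambda y)=\log q_u(y)+O(\eps/\lambda).
\end{equation}
Thus, for $m\geq2d_M$, equation \eqref{e:update} becomes
\[
X_{m+1}^n/\lambda=q_{n-m}(y_m)X_m^n/\lambda+\eps+r_m^n,
\]
where every sum of $r_m^n$ over an interval is $O(\eta)$. The quantity
\[
\Psi_m^n(y)=\eps\sum_{s\leq m}\ \prod_{j=s}^{m-1}q_{n-j}(y_j)
\]
satisfies the same recursion without $r_m^n$. The products are monotone in $s$ and are at most $\min\{1,Ce^{-c(t_m-t_s)}\}$. Solving the recursion and summing by parts gives
\begin{equation}\label{e:Psi}
|X_m^n/\lambda-\Psi_m^n(y)|\leq C(e^{-ct_m}+\eta).
\end{equation}
For sequences with values in $J$ and for $j<m$, differentiation gives
\begin{equation}\label{e:Lip}
0\leq\frac{\partial\Psi_m^n}{\partial\log y_j}\leq C\eps e^{-c(t_m-t_j)}.
\end{equation}
Also $\Psi_n^n\geq h_1$, and $\Psi_n^n$ equals $\phi_\eps$ on constant sequences. By \eqref{e:phi}, there is a constant $\kappa<1$ such that $0\leq d\log\phi_\eps/d\log y\leq\kappa$ on $J$.

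We now show by induction that, for a small constant $\alpha$ and a large constant $A$,
\begin{equation}\label{e:barrier}
|\log(y_n/l)|\leq b_n:=\min\{\beta,\ A(e^{-\alpha t_n}+\eta)\}.
\end{equation}
This is clear if $n<2d_M$ or $b_n=\beta$. Otherwise $0\leq b_j-b_n\leq b_n(e^{\alpha(t_n-t_j)}-1)$ for $j<n$. By the induction hypothesis and \eqref{e:Lip},
\[
\log\Psi_n^n(y)\leq\log\phi_\eps(le^{b_n})+Cb_n\eps\sum_{u\geq1}e^{-ct_u}(e^{\alpha t_u}-1)\leq\log l+(\kappa+C\alpha)b_n,
\]
provided $\alpha\leq c/2$. The lower bound is symmetric. Using \eqref{e:Psi} with $m=n$, we obtain
\[
|\log(y_n/l)|\leq(\kappa+C\alpha+C/A)\,b_n,
\]
where $C$ does not depend on $\alpha$ or $A$. For suitable $\alpha$ and $A$ this proves \eqref{e:barrier}.

On the constant sequence $l$, the value of $\Psi_m^n$ is $x_{n-m}$. The lemma therefore follows from \eqref{e:Psi}, \eqref{e:Lip} and \eqref{e:barrier}.
\end{proof}

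\begin{proof}[\textbf{Proof of Lemma \ref{l:fluct}}]
Run the stationary chain and take $n=n_T$. Put $\tilde X_m=X_m^n-\lambda x_{n-m}$ and $\tilde L_m=L_m-\lambda l$. By Lemma \ref{l:conc}, outside a negligible event both are $O(\lambda\eta)$ for $n/2\leq m\leq n$. The first two derivatives of $q_u$ are $O(\eps)$ near $l$. So \eqref{e:update}, \eqref{e:identities} and \eqref{e:Qq} give, with $u=n-m$,
\[
\tilde X_{m+1}=q_u\tilde X_m+q_u'(l)x_u\tilde L_m+Y_m^n+B_{m+1}-N+O(\eps\lambda\eta^2).
\]
We iterate this from $m=\lceil n/2\rceil$. The initial term contributes $O(\lambda e^{-cT})$, and hence
\[
\tilde L_n=\sum_{n/2\leq m<n}k_{n-m}\tilde L_m+\sum_{n/2\leq m<n}S_{n-m-1}\big(Y_m^n+B_{m+1}-N\big)+O(\lambda^{1/5}).
\]
The terms with $Y_m^n$ have total variance at most $4N\sum_uS_u^2\leq C\lambda$. The terms with $B_{m+1}-N$ form a centered sum of independent contributions, one for each arrival. An arrival at step $j$ contributes at most $Ce^{-c(t_n-t_j)}$, so this sum also has variance at most $C\lambda$. By stationarity and Proposition \ref{p:constants},
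\[
\E|\tilde L_0|\leq(1-h_1/l)\,\E|\tilde L_0|+C\sqrt\lambda.
\]
Since $\E|\tilde L_0|$ is finite, the lemma follows.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l:var}}]
Condition on $\sigma_m$. Let $\mathcal A\subseteq\mathcal A'$ be the sets counted by $X_m^n$ and $(X_m^n)'$, and consider only selections made at step $m$ by arrivals with $d_i\leq n-m$. The same vertices become tips in both ledgers at step $m+1$. So
\begin{align*}
\Delta_{m+1}^n-\Delta_m^n={}&\#\{v\in\mathcal A:\ v\text{ is selected in the lower ledger only}\}\\
&-\#\{v\in\mathcal A'\setminus\mathcal A:\ v\text{ is selected in the upper ledger}\}.
\end{align*}
This is a function $f$ of $N$ independent arrivals. Let $f_j$ be its value when arrival $j$ is ignored, so that $|f-f_j|\leq2$. We have $f=f_j$ unless an upper selection of arrival $j$ is a mismatched tip or is the target of a redirected selection of another arrival. The expected number of redirected selections is $2ND_m/L_m'$. Hence
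\[
\P(f\neq f_j\mid\sigma_m)\leq\frac{2\Gamma_m}{L_m'}+\frac{4ND_m}{(L_m')^2}\leq\frac{C\Gamma_m}{\lambda}.
\]
The Efron--Stein inequality $\Var f\leq\sum_j\E(f-f_j)^2$ now gives the result.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l:decay}}]
\emph{Step 1: renewal inequalities.} For $m\geq m_0$, let $\mathcal E_m\in\sigma_m$ be the event that both ledgers satisfy \eqref{e:conc} at step $m$ for all $n\in[m,n_T]$. The complement of $\mathcal E=\bigcap_{m_0\leq m\leq n_T}\mathcal E_m$ is negligible. Fix $n\in(m_0,n_T]$. For $m_0\leq m<n$ and $u=n-m$, equation \eqref{e:update} gives
\[
\E[\Delta_{m+1}^n\mid\sigma_m]=Q_u(L_m)\Delta_m^n+\big(Q_u(L_m')-Q_u(L_m)\big)(X_m^n)'.
\]
For $L\geq c\lambda$ we have
\[
\frac{dQ_u}{dL}=Q_u(L)\,\frac{2NG_u}{L^2}\,\big(1+O(1/\lambda)\big).
\]
We apply the mean value theorem and \eqref{e:Qq}, and we use $\Delta_m^n\geq0$ and $D_m\geq0$. On $\mathcal E_m$, the conditional mean then lies between the two quantities
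\[
q_ue^{\pm C\eps e_m}\,\Delta_m^n+q_u'(l)x_ue^{\pm Ce_m}\,D_m,
\]
whose coefficients are deterministic.

Let $\delta_m=e^{-c_1t_m}+\lambda^{-1/3}$, where $c_1\leq(2/l-\rho)/2$ is a small constant. Then $e_m+\eps\sum_{j=m}^{n_T}e_j\leq C\delta_m$. We iterate the two bounds from $m_0$ to $n$ and use \eqref{e:identities}. On $\mathcal E$ we obtain
\begin{align}
D_n&\leq\sum_{m=m_0}^{n-1}k_{n-m}e^{C\delta_m}D_m+\zeta_n^++CS_{n-m_0}L_{m_0}',\label{e:up}\\
D_n&\geq\sum_{m=m_0}^{n-1}k_{n-m}e^{-C\delta_m}D_m+\zeta_n^-.\label{e:down}
\end{align}
Here
\[
\zeta_n^\pm=\sum_{m=m_0}^{n-1}w_{m,n}^\pm\,1_{\mathcal E_m}\big(\Delta_{m+1}^n-\E[\Delta_{m+1}^n\mid\sigma_m]\big),
\]
with deterministic weights $0\leq w_{m,n}^\pm\leq CS_{n-m-1}$. In particular $\E\zeta_n^\pm=0$ and $|\zeta_n^\pm|\leq C\lambda$.

Put $H_n=e^{\rho t_n}D_n/\lambda$ and $\hat k_u=e^{\rho t_u}k_u$. By \eqref{e:discrete}, $\hat k$ is a probability distribution on $\{u\geq d_1\}$, and $\hat k_u\leq C\eps e^{-2c_1t_u}$. Therefore
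\begin{equation}\label{e:sums}
\sum_{m=m_0}^{n-1}\hat k_{n-m}e^{\pm C\delta_m}=1+O(\delta_n),\qquad \sum_{0\leq j\leq n_T/d_1}\delta_{jd_1}\leq C.
\end{equation}

\emph{Step 2: the upper bound.} For $n\leq m_0$ we have $\E H_n\leq C$. For larger $n$, taking expectations in \eqref{e:up} gives
\[
\E H_n\leq(1+C\delta_n)\max_{m\leq n-d_1}\E H_m+C\delta_n.
\]
We apply this to successive blocks of $d_1$ steps. The second part of \eqref{e:sums} shows that $\E H_n\leq C$ for all $n\leq n_T$.

If a lower tip at step $n$ has two different marks, it received a redirected selection at a step $m$ with $n-d_M<m<n$. For $m\geq m_0$, the expected number of redirected selections at step $m$ is at most $C\eps\E D_m$ plus a negligible term. Summing over $m$ and adding $\E D_n$ gives $\E\Gamma_n\leq C\lambda e^{-\rho t_n}$ for $n\geq m_0+d_M$. For smaller $n$ it suffices to use $\Gamma_n\leq L_n'$.

\emph{Step 3: the lower bound at bounded times.} From now on the upper ledger is stationary. Write $a_{n,m}=\hat k_{n-m}e^{-C\delta_m}$, with the constant from \eqref{e:down}. By \eqref{e:sums}, we can choose $m_1\geq m_0+d_1$ with $t_{m_1}\leq C$ such that
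\begin{equation}\label{e:rows}
\tfrac12\leq1-C\delta_n\leq\sum_{m=m_0}^{n-1}a_{n,m}\leq1\qquad\text{for }n>m_1.
\end{equation}
By \eqref{e:regular} and stationarity, outside a negligible event the upper state is regular at all steps $m\leq m_1$. Let $I_m$ be the number of its initial free tips that are still free at step $m$. None of them belongs to the lower ledger, so $D_m\geq I_m$. At a regular state,
\[
\E[I_{m+1}\mid\sigma_m]=(1-1/L_m')^{2N}I_m\geq(1-C\eps)I_m.
\]
As in the proof of Lemma \ref{l:conc}, the Azuma--Hoeffding inequality and summation by parts give $I_m\geq e^{-Ct_m}\lambda h_1/2-\lambda\eta$ outside a negligible event. So there is a constant $c_0>0$ such that, outside a negligible event, $H_n\geq c_0$ for all $n\leq m_1$.

\emph{Step 4: the lower bound up to time $\frac32t_*$.} By Lemma \ref{l:var} and Step 2,
\[
\E(\zeta_n^-)^2\leq C\eps\sum_{m=m_0}^{n-1}S_{n-m-1}^2\,\E\Gamma_m\leq C\lambda e^{-\rho t_n}.
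\]
For $t_n\leq\frac32t_*$ it follows that
\[
\lambda^{-1}e^{\rho t_n}\,\E|\zeta_n^-|\leq C\lambda^{-1/2}e^{\rho t_n/2}\leq C\lambda^{-1/8}.
\]
Define $g_n=c_0$ for $n\leq m_1$, and $g_n=\sum_{m=m_0}^{n-1}a_{n,m}g_m$ for $n>m_1$. Recall that $a_{n,m}=0$ unless $m\leq n-d_1$. Arguing by blocks with \eqref{e:rows} and \eqref{e:sums}, we get $c_2\leq g_n\leq c_0$ for a constant $c_2>0$.

By Step 3, $\E(g_n-H_n)^+$ is negligible for $n\leq m_1$. For larger $n$, \eqref{e:down} and \eqref{e:rows} give
\[
\E(g_n-H_n)^+\leq\max_{m\leq n-d_1}\E(g_m-H_m)^++C\lambda^{-1/8}.
\]
There are $O(\log\lambda)$ blocks before time $\frac32t_*$, so $\E(g_n-H_n)^+\leq C\lambda^{-1/9}$. Markov's inequality yields $\P(H_n<c_2/2)\leq C\lambda^{-1/9}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l:smooth}}]
We may assume $r\leq\sqrt\lambda$. Within each step, we carry out the $2N$ selections one at a time and update the mark of the selected tip immediately. This does not alter the chain. The set of tips and the set of idle tips stay fixed during a step, and the number of free tips falls by at most $2N$. During a step that begins at a regular state, there are therefore always at least $\lambda h_1/4$ free tips, and each selection hits a free tip with probability at least $a=h_1/(12h_M)$. Put
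\[
\theta=\frac{r+\lambda^{1/4}}{a\lambda}\leq C\lambda^{-1/2}.
\]

The \emph{record} of a ledger lists the Type of each arrival and an outcome for each selection. The outcome is the symbol $*$ if the selected tip is idle, and otherwise it is the mark of that tip just before the selection. The initial state and the record determine all later states. We will construct an approximation to the record of the chain started from $\bar z$.

Run the chain from $z$. Color the $r$ deleted tips red, and color all other present and future tips blue. For each selection, first draw the mark of the selected tip with its correct probability. If the mark is $\infty$ and a red free tip exists, select a red free tip with probability $\theta$ and a blue free tip otherwise. In all other cases select uniformly among the tips with the drawn mark. The state depends only on the numbers of tips with each mark, so it has the distribution of the chain started from $z$.

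The \emph{blue record} lists the same Types. Its outcome is the mark of the selected tip if that tip is blue and not idle, and it is $*$ otherwise. Applied to $\bar z$, this record produces exactly the blue tips, their marks, and the waiting vertices. If a step begins at an irregular state, we abandon the coloring from that step on, and we continue the blue record independently with the true transition probabilities.

Consider a selection before the coloring is abandoned, and condition on everything that has happened. Suppose there are $L$ tips, of which $F$ are free, and write $\bar L$ and $\bar F$ for the corresponding numbers of blue tips. We compare the probability of each outcome in the blue record with its probability in a true ledger consisting of the blue tips.
\begin{itemize}
\item For the mark of a blue pending tip that is not idle, the ratio is $\bar L/L$.
\item For the mark $\infty$, the ratio is $(F/\bar F)(\bar L/L)$, multiplied by $1-\theta$ if a red free tip exists.
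\end{itemize}
Both ratios are $1+O(\theta)$, since $r/\lambda\leq\theta$. The two probabilities of $*$ therefore differ by $O(\theta)$. The true one is at least $c$, because there are at least $\lambda h_1/2-r$ blue idle tips. So the ratio for $*$ is also $1+O(\theta)$.

Relative entropy is at most the $\chi^2$ divergence, so each selection costs at most $C\theta^2$. By convexity, this bound still holds when we condition only on the earlier part of the blue record. There are $2Nn_1\leq C\lambda$ selections. By the chain rule and Pinsker's inequality, the total variation distance between the blue record and the true record from $\bar z$ is at most
\[
C\theta\sqrt\lambda\leq C\big(r\lambda^{-1/2}+\lambda^{-1/4}\big).
\]

It remains to show that the red tips disappear. The first $\lceil1/\eps\rceil$ steps contain at least $2\lambda$ selections. While the coloring is in force and a red free tip exists, each selection makes one of them pending with conditional probability at least $a\theta$. Thus the probability that all these steps are regular and a red free tip survives them is at most $\P(\xi<r)$, where $\xi$ is binomial with mean at least $2(r+\lambda^{1/4})$. By Chebyshev's inequality, this is at most $2\lambda^{-1/4}$.

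A pending tip disappears within $d_M$ steps. So, unless some state is irregular or a red free tip survives, no red tip is left at step $n_1$. The state of the chain from $z$ then equals the state produced from $\bar z$ by the blue record. Adding the three error terms proves the lemma.
\end{proof}

\end{document}
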